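\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amsthm,bm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\renewcommand{\vec}[1]{\bm{#1}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\dtp}[2]{\langle {#1}, {#2} \rangle}
\newcommand{\sumT}{\sum_{t=1}^T}
\newcommand{\klazy}{\texorpdfstring{\textsc{$k$-lazyGD}}{k-lazyGD}}
\newtheorem{theorem}{Theorem}

\title{Partially Lazy Gradient Descent via Summation by Parts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of Mhaisen and Iosifidis on \klazy{}: the algorithm has dynamic regret $\mathcal{O}(\sqrt{(P_T+1)T})$, switching cost included, whenever its phase length $k$ is $\mathcal{O}(\sqrt{T/P_T})$. Here $T$ is the horizon and $P_T$ is the distance traveled by the comparator. The original proof goes through Follow the Regularized Leader (FTRL) with a pruned history. Ours applies the projection inequality twice and sums by parts once. It recovers the full trajectory-dependent bound and lowers the coefficient of $P_T$. A separate argument then determines the best possible value of that coefficient, for every choice of the algorithm's parameters.
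\end{abstract}

\section{INTRODUCTION}

We consider \emph{Smoothed Online Convex Optimization}. In round $t=1,\dots,T$, a learner commits to a point $\vec x_t$ of a compact convex set $\X\subset\mathbb{R}^d$ and then sees a convex loss $f_t$. It pays both for the loss and for moving. Against comparators $\vec u_1,\dots,\vec u_T\in\X$, its \emph{dynamic regret with switching cost} is
\begin{equation*}
\R_T\doteq\sumT\big(f_t(\vec x_t)-f_t(\vec u_t)\big)+\sum_{t=1}^{T-1}\delta_t,
\qquad \delta_t\doteq\|\vec x_{t+1}-\vec x_t\|,
\end{equation*}
where the norm is Euclidean. In terms of the \emph{path length} $P_T\doteq\sum_{t=2}^{T}\|\vec u_{t}-\vec u_{t-1}\|$, no learner can guarantee a rate below $\sqrt{(P_T+1)T}$ \citep[Thm.~2]{zhang2018}.

\paragraph{Partial laziness.}
Greedy gradient descent steps from its last action, while lazy gradient descent steps from its last unprojected point. \citet{mhaisen2026} run the lazy method in phases of $k$ rounds and begin each phase at the current action. Fix $\sigma>0$, take $\vec g_t\in\partial f_t(\vec x_t)$, and write $\vec g_{a:b}\doteq\vec g_a+\dots+\vec g_b$. Their algorithm starts at $\vec x_1=\vec y_1=0\in\X$ and sets
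\begin{equation}
\vec y_{t+1}=\vec x_{t-n_t}-\frac{\vec g_{t-n_t:t}}{\sigma},\qquad
\vec x_{t+1}=\Pi(\vec y_{t+1}),\qquad n_t=(t-1)\bmod k,
\tag{\textsc{$k$-lazyGD}}
\end{equation}
with $\Pi$ the Euclidean projection onto $\X$. Their main result (Thm.~5 of that paper) states that if $\X$ lies in the ball of radius $R$ about the origin and $\|\vec g_t\|\le G$, then
\begin{equation}
\label{eq:source}
\R_T\le\sumT\min\Big(G\delta_t,\frac{G^2}{2\sigma}\Big)+(2R\sigma+kG)P_T+\frac{\sigma R^2}{2}+\sumT\min\Big(\delta_t,\frac{G}{\sigma}\Big).
\end{equation}
With $\sigma$ tuned, this gives the optimal rate for $k$ as large as $\Theta(\sqrt{T/P_T})$.

\paragraph{The existing proof.}
The only proof of \eqref{eq:source} that we know of is the original one. An induction with several cases first identifies \klazy{} with a pruned FTRL scheme (their Thm.~1). A dynamic FTRL lemma then splits the regret into three terms (Lemma~6), and an auxiliary lemma shows that pruning preserves the current minimizer (Lemma~9). Finally, the three terms are bounded using subdifferential calculus, the smoothness of a convex conjugate, and an estimate of the FTRL state (Lemma~7.a--c).

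\paragraph{Contributions.}
We prove the theorem directly from the update rule. Every step of \klazy{} starts from either $\vec x_t$ or $\vec y_t$, and the projection inequality orders these two points. One two-sided inequality, \eqref{eq:sandwich} below, therefore covers both kinds of round, and the regret telescopes over the whole horizon without regard to phase boundaries. The equivalence theorem and the three lemmas are no longer needed. Sections~\ref{sec:recursion} and~\ref{sec:analysis} contain the complete proof.

Section~\ref{sec:exact} is a supplement on which that proof does not depend. It lowers the coefficient $2R\sigma+kG$ to $R\sigma+\lfloor k/2\rfloor G$ and shows that the resulting bound is attained with equality.

\section{\klazy{} AS A ONE-STEP RECURSION}
\label{sec:recursion}

\textbf{Assumptions.} We keep the original hypotheses. The set $\X$ is compact and convex, with $\|\vec x\|\le R$ on $\X$. The losses are convex with $\|\vec g_t\|\le G$, and $\vec x_1=0\in\X$. We use two textbook properties of $\Pi$: it is non-expansive, and $\dtp{\vec y-\Pi(\vec y)}{\vec v-\Pi(\vec y)}\le0$ for all $\vec y\in\mathbb{R}^d$ and $\vec v\in\X$ (the \emph{projection inequality}).

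For $1\le t\le T+1$, let $\vec z_t\doteq\vec x_{t-n_t}-\vec g_{t-n_t:t-1}/\sigma$, where an empty sum is zero. This is the point from which step $t$ starts. By its definition,
\begin{equation}
\label{eq:step}
\vec y_{t+1}=\vec z_t-\frac{\vec g_t}{\sigma}\qquad\text{and}\qquad \sigma\|\vec z_t\|\le R\sigma+(k-1)G\qquad(t\le T).
\end{equation}
Moreover, $\vec z_t=\vec x_t$ if $n_t=0$, and $\vec z_t=\vec y_t$ otherwise. Both points project to $\vec x_t$, so
\begin{equation}
\label{eq:move}
\delta_t=\|\Pi(\vec y_{t+1})-\Pi(\vec z_t)\|\le G/\sigma .
\end{equation}
Lastly, for all $\vec v\in\X$,
\begin{equation}
\label{eq:sandwich}
\dtp{\vec y_t}{\vec v-\vec x_t}\;\le\;\dtp{\vec z_t}{\vec v-\vec x_t}\;\le\;\dtp{\vec x_t}{\vec v-\vec x_t}.
\end{equation}
Indeed, the projection inequality compares the two outer terms, and the middle term equals one of them.

\section{ANALYSIS OF \klazy{}}
\label{sec:analysis}

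We collect the terms that do not involve the comparator in
\begin{equation*}
A_T\doteq\sumT\Big(G\delta_t-\frac{\sigma}{2}\delta_t^2\Big)+\frac{\sigma R^2}{2}+\sum_{t=1}^{T-1}\delta_t .
\end{equation*}

\begin{theorem}
\label{thm:main}
For all $k\ge1$ and $\sigma>0$, and all convex losses and comparators, \klazy{} satisfies
\begin{equation}
\label{eq:main}
\R_T\le A_T+\big(R\sigma+(k-1)G\big)P_T ,
\end{equation}
and hence \eqref{eq:source}. If $\sigma=\sqrt{(G^2+2G)T/(4RP_T+R^2)}$ and $k\le c\sqrt{2RT/P_T}$ for a constant $c\ge1$,\footnote{This includes the original choice $k=\lfloor c\sqrt{2RT/P_T}\rfloor$, which is at least $1$ because $P_T\le2RT$. When $P_T=0$, every $k$ is allowed.} then
\begin{equation}
\label{eq:rate}
\R_T\le\sqrt{(G^2+2G)(4RP_T+R^2)T}+cG\sqrt{2RTP_T}=\mathcal{O}\big(\sqrt{(P_T+1)T}\big).
\end{equation}
\end{theorem}

\begin{proof}
Substituting $\vec g_t/\sigma=\vec z_t-\vec y_{t+1}$ gives
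\begin{align}
\frac1\sigma\sumT\dtp{\vec g_t}{\vec x_{t+1}-\vec u_t}
&\stackrel{(a)}{\le}\sumT\dtp{\vec z_t-\vec z_{t+1}}{\vec x_{t+1}-\vec u_t}\notag\\
&\stackrel{(b)}{=}\sumT\dtp{\vec z_t}{\vec x_{t+1}-\vec x_t}+\dtp{\vec z_{T+1}}{\vec u_T-\vec x_{T+1}}+\sum_{t=2}^T\dtp{\vec z_t}{\vec u_{t-1}-\vec u_t}\notag\\
&\stackrel{(c)}{\le}\frac12\|\vec u_T\|^2-\frac12\sumT\delta_t^2+\sum_{t=2}^T\dtp{\vec z_t}{\vec u_{t-1}-\vec u_t}.
\label{eq:key}
\end{align}
Here $(a)$ is the left half of \eqref{eq:sandwich} at time $t+1$ with $\vec v=\vec u_t$, and $(b)$ is summation by parts with $\vec z_1=0$. For $(c)$, write the right half of \eqref{eq:sandwich} as
\[
\dtp{\vec z_t}{\vec v-\vec x_t}\le\tfrac12\big(\|\vec v\|^2-\|\vec x_t\|^2-\|\vec v-\vec x_t\|^2\big),
\]
and take $\vec v=\vec x_{t+1}$ for $t\le T$ and $\vec v=\vec u_T$ for $t=T+1$. The terms $\|\vec x_t\|^2$ telescope, and we drop $-\frac12\|\vec u_T-\vec x_{T+1}\|^2$.

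By convexity,
\begin{equation}
\label{eq:convex}
f_t(\vec x_t)-f_t(\vec u_t)\le\dtp{\vec g_t}{\vec x_t-\vec u_t}\le G\delta_t+\dtp{\vec g_t}{\vec x_{t+1}-\vec u_t}.
\end{equation}
Sum over $t$, apply \eqref{eq:key} with $\|\vec u_T\|\le R$ and the norm bound in \eqref{eq:step}, and add the switching cost. This proves \eqref{eq:main}.

Now $G\delta_t-\frac\sigma2\delta_t^2\le\min(G\delta_t,\frac{G^2}{2\sigma})$, and $\delta_t=\min(\delta_t,\frac G\sigma)$ by \eqref{eq:move}, so \eqref{eq:source} follows. Its right side is at most
\[
\frac{(G^2+2G)T}{2\sigma}+\frac{\sigma(4RP_T+R^2)}{2}+kGP_T ,
\]
and inserting the stated $\sigma$ and $k$ yields \eqref{eq:rate}.
\end{proof}

\noindent\textbf{Remarks.}
The length of the phases matters only for the bound on $\|\vec z_t\|$. Consider any method with $\vec y_{t+1}=\vec z_t-\vec g_t/\sigma$ and $\vec x_{t+1}=\Pi(\vec y_{t+1})$ that picks $\vec z_t$ on the segment from $\vec x_t$ to $\vec y_t$. Then \eqref{eq:move} and \eqref{eq:sandwich} still hold, and the same lines give $\R_T\le A_T+\sigma P_T\max_t\|\vec z_t\|$. This covers adaptive and partial resets.

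When $P_T$ is unknown, \citet[Thm.~8]{mhaisen2026} combine several copies of \klazy{} with the meta-learner of \citet{zhang2021}. The guarantee they need from each copy is \eqref{eq:source} for linear losses, which Theorem~\ref{thm:main} supplies. We do not repeat the aggregation step.

\section{MATCHING UPPER AND LOWER BOUNDS}
\label{sec:exact}

Since \eqref{eq:key} holds for every sequence in $\X$, we may apply it to one that moves only when $\vec z_t$ is small. Throughout this section, $m\doteq\lfloor k/2\rfloor$.

\begin{theorem}
\label{thm:sharp}
For all $k\ge1$ and $\sigma>0$, and all convex losses and comparators, \klazy{} satisfies $\R_T\le A_T+(R\sigma+mG)P_T$.
\end{theorem}

\begin{proof}
A phase has at most $2m+1$ rounds, so it contains a round $\mu$ with at most $m$ of its rounds on either side. Set $\bar{\vec u}_t\doteq\vec u_\mu$ for all $t$ in that phase. By the triangle inequality, $\{\bar{\vec u}_t\}$ has path length at most $P_T$. It changes only when $n_t=0$, and then $\|\vec z_t\|=\|\vec x_t\|\le R$. Thus \eqref{eq:key} gives
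\[
\sumT\dtp{\vec g_t}{\vec x_{t+1}-\bar{\vec u}_t}\le\frac{\sigma R^2}{2}-\frac\sigma2\sumT\delta_t^2+R\sigma P_T .
\]
Next, bound $\|\bar{\vec u}_t-\vec u_t\|$ by the length of the comparator's path between rounds $\mu$ and $t$. A given increment of the path is used only by rounds of its own phase on one side of $\mu$, hence at most $m$ times. Therefore $\sumT\dtp{\vec g_t}{\bar{\vec u}_t-\vec u_t}\le mGP_T$. Add the two bounds and use \eqref{eq:convex}.
\end{proof}

\begin{theorem}
\label{thm:lb}
Fix $k\ge1$ and $\sigma,G,R>0$, and let $L\ge k+2R\sigma/G$ be a multiple of $k$. For all integers $J\ge0$ and $T\ge(J+1)L$, there are linear losses on $\X=[-R,R]$ with $|g_t|=G$, and comparators with $P_T=2RJ$, for which $\R_T=A_T+(R\sigma+mG)P_T$.
\end{theorem}

\begin{proof}
Let $u_1=R$. Set $u_t=-u_{t-1}$ if $t=jL+m+1$ for some $1\le j\le J$, and $u_t=u_{t-1}$ otherwise. Let $f_t(x)=-Gu_tx/R$, so that $f_t(x_t)-f_t(u_t)=G|x_t-u_t|$. Call
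\[
e_t\doteq G|x_t-u_t|-\Big(G\delta_t-\frac\sigma2\delta_t^2\Big)
\]
the \emph{excess} of round $t$. We must show that the total excess is $\sigma R^2/2+2RJ(R\sigma+mG)$.

\emph{Walks.} Consider an interval on which the comparator is a constant $u$, and in whose first round $z_t=x_t$. Throughout this interval, the learner moves toward $u$ at speed $G/\sigma$ and stays there once it arrives. Resets have no effect on this motion, because $z_t=x_t$ before arrival and $z_t$ is at or beyond $u$ afterwards. With $d_t\doteq|x_t-u|$, we thus have $\delta_t=\min(d_t,G/\sigma)$ and $d_{t+1}=d_t-\delta_t$. Hence $(G-\sigma\delta_t)(d_t-\delta_t)=0$, which rearranges to $e_t=\frac\sigma2(d_t^2-d_{t+1}^2)$. So a walk that starts at distance $D$ and lasts at least $D\sigma/G$ rounds ends at $u$, and its excess is $\sigma D^2/2$.

\emph{Blocks.} Rounds $1,\dots,L$ form a walk with $D=R$. They have excess $\sigma R^2/2$ and leave $x_{L+1}=u_L$. Now let $1\le j\le J$ and assume $x_{jL+1}=u_{jL}$; by symmetry, take this value to be $R$. Round $jL+1$ opens a phase, which begins with $m$ gradients equal to $-G$ followed by $m$ equal to $+G$. The learner stays at $R$ during these $2m$ rounds, and each of the last $m$ has excess $2RG$. The gradients cancel, so $z_t=x_t=R$ at $t=jL+2m+1$. The remaining $L-2m\ge2R\sigma/G$ rounds up to $(j+1)L$ form a walk with $D=2R$. The block therefore has excess $2RmG+2\sigma R^2$ and leaves $x_{(j+1)L+1}=u_{(j+1)L}$.

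Any rounds after $(J+1)L$ form a walk with $D=0$. Summing over the blocks completes the proof.
\end{proof}

\noindent\textbf{Remarks.}
The example explains both parts of the coefficient. The learner pays $mG$ per unit of path length while it waits for old gradients to cancel, and $R\sigma$ while it crosses the domain. Since $A_T\ge0$ by \eqref{eq:move}, these instances have $\R_T\ge\lfloor k/2\rfloor GP_T$, which for $k\ge2$ is the order $\Omega(kP_T)$ given by \citet[Thm.~2]{mhaisen2026}.

\section{RELATED WORK}

\paragraph{Pruned FTRL.}
The algorithm, the bound \eqref{eq:source}, its tuning, and the threshold $\sqrt{T/P_T}$ are due to \citet{mhaisen2026}. Their analysis builds on \citet{mhaisen2025}, who identified the norm of the learner's state as the quantity that governs tracking. That idea remains in our proof, as the norm bound in \eqref{eq:step}. In their notation, $\sigma\vec z_t=-(\vec p_{1:t-1}+\vec g_t^I)$.

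\paragraph{Between greedy and lazy.}
\citet{mcmahan2017} treats both classical methods as forms of FTRL. Closer to our argument is the unified mirror descent of \citet{juditsky2023}, which lets each step start from any suitable dual point. The two halves of \eqref{eq:sandwich} are the Euclidean case of the conditions that define their family, and step $(a)$ also opens the proof of their key lemma (Def.~4.1 and Lemma~4.10 in the September 2020 arXiv version). That lemma concerns a fixed comparator and is expressed through generalized Bregman divergences and conjugates. We observe that \klazy{} satisfies their conditions, and that a direct summation by parts then handles a moving comparator without those tools.

\paragraph{Moving comparators.}
Rearranging a sum to expose the comparator's increments goes back to the analysis of greedy gradient descent by \citet{zinkevich2003}. For $k=1$, Theorem~\ref{thm:main} is a form of that classical bound; see also \citet{orabona2019}. Holding the comparator fixed on blocks, as in Theorem~\ref{thm:sharp}, is a standard device \citep[e.g.,][]{besbes2015,qiu2026}. Theorem~\ref{thm:lb} refines the sign-reversal examples of \citet{jacobsen2022} and \citet{mhaisen2026}, by spacing the reversals so that every inequality is tight. To our knowledge, the exact coefficient $R\sigma+\lfloor k/2\rfloor G$ has not appeared before for $k\ge2$.

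\section{CONCLUSION}

The dynamic regret of \klazy{} follows from the basic properties of projection and one summation by parts, much as it does for greedy gradient descent. Laziness enters only through the size of the point from which each step starts. In the resulting bound, its worst-case price is exactly $\lfloor k/2\rfloor G$ per unit of comparator movement.

\end{document}
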